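# A Round Hierarchy for Sorting Bivariate Isotonic Matrices with Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Moitra estimate an $n\times n$ bivariate isotonic matrix with unknown row and column permutations by sorting its rows and columns in turn, and they suggest that better rates need many such rounds. We study this question in a blackboard model with unrestricted computation. Each row and each column holds its own independent sample of $\log n$ Bernoulli observations per entry. Row rounds and column rounds alternate, and $n^{2-\alpha}$ bits are written in total.

For fixed $r$ and $0<\alpha\le1$, we prove that $r$ rounds force average squared error $\widetilde\Omega(n^{-1+\frac43\alpha2^{-r}})$, even with arbitrary interaction inside each round. For $\alpha<1/4$, we show that $r+1$ rounds sort every such matrix to error $\widetilde O(n^{-1+\alpha2^{-r}})$, using exhaustive search. In this range each additional round therefore gains a polynomial factor. We also show that reaching the minimax rate up to logarithms then takes $(1+o(1))\log_2\log n$ rounds, whereas one round suffices if the column order is known.

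**Keywords:** Shape-constrained estimation, bivariate isotonic matrix, rounds of adaptivity, communication lower bounds

## 1. Introduction

### 1.1. Background

Suppose that worker $i$ solves task $j$ with probability $M_{ij}$. In the permutation-based model of Shah et al. (2016b), listing the workers by skill and the tasks by ease makes $M$ *bivariate isotonic*, that is, nondecreasing along rows and columns. Neither order is known. With about one observation per entry, the minimax rate for $n^{-2}\|\widehat M-M\|_F^2$ is $\widetilde\Theta(n^{-1})$ (Shah et al., 2016a; Mao et al., 2020).

Most efficient estimators sort the rows and columns and then run isotonic regression. Sorting by totals gives the rate $\widetilde O(n^{-1/2})$ (Shah et al., 2019). Mao et al. (2020) use a rough order on each side to choose partial sums on the other, and obtain $\widetilde O(n^{-3/4})$. Liu and Moitra (2020) obtain $n^{-1+o(1)}$ when the column order is known and $n^{-5/6+o(1)}$ in general. Pilliat et al. (2023, 2024) replace these subpolynomial factors by logarithms, and Graf et al. (2024) reach $\widetilde O(n^{-1})$ for matrices with boundedly many values.

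The two algorithms of Liu and Moitra differ in structure. The first sorts the rows once. The second sorts, transposes and repeats a growing number of times. In their Section 3.3 they express the belief that such repetition is needed for better rates. We know of no lower bound of this kind.

**Question 1** *How does the best achievable error depend on the number of alternations between rows and columns?*

The rows together contain the whole matrix, so the question needs a limit on what a round may extract. We limit only the number of bits.

### 1.2. Our Results

In an $(r,B,\lambda)$-protocol, every row and every column is a player with $\lambda$ private observations of each of its entries. Row rounds and column rounds alternate, there are at most $r$ of them, and at most $B$ bits are written on a public board. The *sorting error* is the average squared change in the sorted matrix caused by the output orders. Section 2 gives the definitions. Write $K=n^2/B$ for the compression factor.

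**Theorem 1** *There is a constant $c>0$ such that the following holds for all large $n$, all $r,\lambda\ge1$ and all $n\le B\le n^2$. Every $(r,B,\lambda)$-protocol has worst-case expected sorting error at least*
$$\frac1{\lambda^2n}\left\lfloor\frac{c\,K^{\frac43\cdot2^{-r}}}{\log^5n}\right\rfloor,$$
*even over matrices with two values. The same bound holds for $n^{-2}\,\mathbb E\|\widehat M-M\|_F^2$ if $\widehat M$ is computed from the board.*

So with $\lambda=n^{o(1)}$, a constant number of rounds can reach error $n^{-1+o(1)}$ only by writing $n^{2-o(1)}$ bits. With $n^{1+o(1)}$ bits, improving on the exponent $5/6$ takes at least four rounds.

For large enough budgets, the bound is tight to within one round, up to logarithmic factors.

**Theorem 2** *Let $n$ be large, $\lambda\ge\log n$ and $n^{7/4}\log^2n\le B\le n^2$. For every $r\ge1$ there is an $(r,B,\lambda)$-protocol whose expected sorting error on every permuted bivariate isotonic matrix is at most*
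$$\frac{C\log^8n}{n}\,K^{2\cdot2^{-r}}.$$
*If the column order is known, one round achieves $C\log^3n/n$.*

Comparing the two bounds gives the following.

**Corollary 3** *Fix $0<\alpha<1/4$ and let $B=n^{2-\alpha}$ and $\lambda=\log n$.*

- *For each fixed $r$, the optimal sorting error with $r$ rounds is at least $n^{\alpha2^{-r}/3-o(1)}$ times that with $r+1$ rounds.*
- *For each fixed $A\ge9$, the least number of rounds that achieves sorting error $\log^An/n$ is $\log_2\log n-\log_2\log\log n+O(1)$.*

In this model, then, the belief of Liu and Moitra is correct for the minimax exponent $1$, while any fixed smaller exponent needs only constantly many rounds.

The results have three limitations. Theorem 1 uses the independence of the row and column samples, as under sample splitting, and it does not constrain algorithms that process all entries centrally. The protocol of Theorem 2 takes exponential time, so it gives no new polynomial-time rate. Finally, we do not close the gap between the constants $4/3$ and $2$.

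The closest precedent for Theorem 2 is the algorithm of Mao et al. (2018), which uses $\log\log n$ stages for noisy sorting, where the sorted matrix has a known two-level shape. Our tests use two ideas of Liu and Moitra: summing over unions of intervals, and pooling about $k$ rows to detect differences of size $1/k$. Round lower bounds in blackboard models are known for graph problems (Alon et al., 2015; Assadi et al., 2022). Those proofs use round elimination, whereas ours refines a data-processing argument of Hadar et al. (2019).

## 2. Problem Setup

We take $n$ to be a large power of $2$ and put $l=\log n=\log_2n$. The letters $c,C$ denote positive absolute constants. The unknown $M\in[0,1]^{n\times n}$ is bivariate isotonic after permuting its rows and columns.

To define the error, number the rows and columns in their true order. An *ordering* $\pi$ gives row $x$ the *position* $\pi(x)$. Put
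$$\operatorname{err}(\pi)=\sum_{x,y}(M_{\pi(x),y}-M_{x,y})^2,$$
and define $\operatorname{err}(\sigma)$ likewise for a column ordering $\sigma$. The sorting error is $n^{-2}(\operatorname{err}(\pi)+\operatorname{err}(\sigma))$.

This error governs estimators that sort and then regress, even if the regression sees all the data. If $\widehat M$ is bivariate isotonic under $\pi,\sigma$, then $\operatorname{err}(\pi)$ and $\operatorname{err}(\sigma)$ are at most $4\|\widehat M-M\|_F^2$, because sorting two vectors cannot increase their distance. Conversely, isotonic regression on a fresh sample has squared error $O(n\log^2n+\operatorname{err}(\pi)+\operatorname{err}(\sigma))$ with high probability (Mao et al., 2020; restated as Theorem 9 of Liu and Moitra, 2020).

### 2.1. Sampling and Communication Model

For each entry $(i,j)$, row player $i$ and column player $j$ each hold $\lambda$ observations from $\operatorname{Bernoulli}(M_{ij})$. All observations are independent. Players may use shared and private randomness and unlimited computation.

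The board and the shared randomness determine who writes the next bit, when a round ends, and the final output. Only row players write during a row round, and only column players during a column round. Either kind may come first. Within a round, players may respond to one another any number of times.

Sorting by totals takes two rounds and $\widetilde O(n)$ bits. The sorting step of Mao et al. (2020) takes three rounds and $\widetilde O(n^{3/2})$ bits. The two-permutation analysis of Liu and Moitra uses only clusters of at least $n^{1/6}$ columns, and their algorithm restricted to such clusters needs $n^{11/6+o(1)}$ bits.

## 3. Technical Overview

### 3.1. Where the Exponent Comes From

Consider a staircase with $m$ steps that separates two values differing by $\eta=\sqrt{m/n}$. Misplacing a row by $\delta$ steps costs about $\delta$ in squared error. If the columns are located to within $w$ steps, a row need only sum $w/\eta^2$ entries. A shift by $\delta$ steps changes that sum by $\delta/\eta$, and the noise is $\sqrt w/\eta$. So one round turns uncertainty $w$ into $\sqrt w$.

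The rows can also publish individual entries. Locating one column this way costs about $\eta^{-2}$ bits, so an $m/K$ fraction of the columns can serve as landmarks. These locate the rows to within $K/m$ steps. The two strategies tie at $m=K^{2/3}$, which is our hard instance.

### 3.2. Our Method for the Lower Bound

We track how well one player's location can be guessed from the board and the true locations of everyone else. The opposite side reveals little about it, since each bit carries only $O(\eta^2)$ information. The player's own messages help only to the extent that it knows which of its entries matter. Lemma 8 makes this precise for arbitrary interaction and yields the square-root recursion.

### 3.3. Our Method for Sorting

For general matrices, a small average error need not mean that the relevant columns are localized, because a few of them may be scattered through a large flat region. We therefore track a different potential. In each row we count the entries whose values the column order leaves uncertain, and we sum the square roots of these counts. Scattered columns are hard to test, but they are rare in proportion to how widely they are scattered. The two effects cancel in the potential, whose normalized value is roughly replaced by its square root in each round.

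## 4. Basic Definitions

We write $\mathrm{KL}$ for relative entropy and $\mathbb I$ for mutual information, both in nats. The squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is at most $\min(2,\mathrm{KL}(P\|Q))$. Intervals are sets of consecutive integers. A *height* is a number $h\in\{1,\frac12,\frac14,\dots\}$, and we put $k_h=8/h$.

**Definition 4** *A pair $x<x'$ is $k$-crossed by an ordering if some $k$ indices that are at least $x'$ are all placed before some $k$ indices that are at most $x$. At tolerance $k$, let $x^+$ be the largest index with $(x,x^+)$ $k$-crossed, and $x^-$ the smallest with $(x^-,x)$ $k$-crossed. Each equals $x$ if there is no such index.*

Any pair nested inside a $k$-crossed pair is $k$-crossed. Hence $x^+$ and $x^-$ are nondecreasing in $x$.

**Definition 5** *For a column ordering $\sigma$ and a height $h$, take $y^\pm$ at tolerance $k_h$ and put*
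$$G_x(h)=\{y:\ M_{x,y^+}-M_{x,y}\ge h\ \text{ or }\ M_{x,y}-M_{x,y^-}\ge h\}.$$
*The potential of $\sigma$ is $\Psi(\sigma)=\sup_h h\sum_x\sqrt{|G_x(h)|}$. The potential of a row ordering is defined by transposing $M$.*

Every ordering has potential at most $n^{3/2}$, and the true ordering has potential $0$.

## 5. Constructions

### 5.1. The Hard Instance

Let $m$ be the largest power of $2$ with $m\le K^{2/3}$. Set $\eta=\sqrt{m/n}$ and $\epsilon=m^{-1/2}$. Then
$$\eta\le n^{-1/6},\qquad \eta^2B/n=m/K\le\epsilon.\tag{1}$$
Give each of the $2n$ players $u$ an independent, uniform, hidden *label* $z_u\in\{0,\dots,m-1\}$. For players $i,j$ on opposite sides put $\theta_{ij}=\mathbf 1\{z_i+z_j\ge m\}$, and let
$$M_{ij}=\frac12+\frac{\eta}{4\lambda}\theta_{ij}.$$
Sorting by labels makes $M$ bivariate isotonic.

### 5.2. Interval Sort

**Goal:** Turn a column ordering $\sigma$ into a row ordering $\pi$. The transposed procedure orders the columns.

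Let $Y$ contain one fresh observation of each entry, with columns indexed by their positions under $\sigma$. Put $\tau_0=C_0\sqrt l$ for a large constant $C_0$, and let $D$ be the least power of $2$ with $D\ge\tau_0\sqrt n$.

**Step 1 (reporting).** For each $s\in\{1,2,4,\dots,n\}$, cut the positions into consecutive *segments* of length $\min(n,Ds)$. A row calls a segment *steep* if its observed mean on every later segment exceeds its observed mean on every earlier segment by at least $1/s$. The first and last segments are always steep. The row reports its sum over each dyadic interval of length $s$ that lies in a steep segment or in a neighbor of one. In particular, it reports its total.

**Step 2 (ordering).** Write $Y(A,S)$ for the sum of $Y$ over rows $A$ and positions $S$. Find an ordering $\pi$ that passes all of the tests
$$Y(A',S)-Y(A,S)\le\tau_0k\sqrt{|S|}.\tag{2}$$
Here $k\ge1$ is arbitrary, $A'$ and $A$ are sets of $k$ rows with $A'$ placed entirely before $A$, and $S$ is a union of at most $k$ dyadic intervals reported by all $2k$ rows. If no ordering passes, return any ordering.

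Dyadic intervals are nested or disjoint, so the board determines every sum in (2).

**Sparse version at rate $p$.** In place of Step 1, the rows publish each observation independently with probability $p$, selected by shared randomness. Form $Y$ by dividing the published values by $p$ and putting zero elsewhere. Run Step 2 with $\tau_0=C_0\sqrt{l/p}$, treating every dyadic interval as reported and keeping only the tests with $|S|\ge\tau_0^2$. Such a published matrix can be used to order either side.

### 5.3. The Full Protocol

Let $N=\lceil\log l\rceil+1$. We may assume $r\le N+1$, because $K^{2^{-N}}\le2$.

1. At the start of round 1, the rows publish $N$ independent sparse matrices at rate $p=1/(4lK)$. Abort if this would take more than $B/2$ bits.
2. Starting from an arbitrary ordering, run sparse Interval Sort once on each matrix. Alternate sides so as to end with a column ordering $\omega_0$. This takes no communication.
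3. In round $t=1,\dots,r$, run Interval Sort with a fresh sample to turn $\omega_{t-1}$ into an ordering $\omega_t$ of the other side.
4. Output $\omega_{r-1}$ and $\omega_r$.

## Appendix A. Lower Bound Analysis

We bound the average error on the instance of Section 5.1, so we may fix the shared randomness. We may assume that $m$ is large, since otherwise the claimed bound is zero.

### A.1. Reduction to Signs

Let $Q_0,Q_1$ be the laws of the $\lambda$ observations of an entry with $\theta=0,1$. Then $|dQ_1/dQ_0-1|\le e^{\eta/2}-1\le\eta$, so $Q_0\pm(Q_1-Q_0)/\eta$ are probability measures. Choosing between them according to a random sign with mean $\eta\theta$ produces $Q_\theta$. This is the randomized-response simulation of Kairouz et al. (2015).

We may therefore assume that each player $u$ holds a vector $X_u$ of signs, with one coordinate $X_{uv}$ of mean $\eta\theta_{uv}$ for each opposite player $v$. All signs are independent given $z$.

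Let $\Pi_t$ be the board after round $t$. The rectangle property of protocols gives
$$\Pr[\Pi_t=w\mid X]=\prod_uf_{u,w}(X_u),\tag{3}$$
where $f_{u,w}$ is the probability that $u$ makes the moves that $w$ attributes to it. So the players' inputs are independent given $z$ and $\Pi_t$. For each fixed $z$, independence of the signs also gives
$$\sum_{u,v}\mathbb I(X_{uv};\Pi_t)\le\sum_u\mathbb I(X_u;\Pi_t)\le B.\tag{4}$$

A likelihood ratio $L$ between two signs with means in $\{0,\eta\}$ satisfies $|L-1|\le2\eta$. We use the following two bounds, of which the first comes from Pinsker's inequality:
$$(\mathbb E_RL-\mathbb E_\nu L)^2\le8\eta^2\,\mathrm{KL}(R\|\nu),\qquad-\ln a\le(1-a)+(1-a)^2\quad(a\ge\tfrac12).\tag{5}$$

Let $P_{t,z}$ be the law of $\Pi_t$ given $z$. Let $z^{u,d}$ be $z$ with $z_u$ replaced by the bitwise XOR $z_u\oplus d$. Let $\widetilde P_{t,z,u,d}$ be the law of $\Pi_t$ when $X_u$ is generated from $z^{u,d}$ and all other inputs from $z$. Let $\rho_u$ be the posterior of $z_u$ given $\Pi_t$ and the other labels $z_{-u}$.

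For either side, with $u$ uniform on that side, define
$$e_t(d)=\mathbb E\,H^2(P_{t,z},\widetilde P_{t,z,u,d}),\qquad q_t(\delta)=\mathbb E\max_{|J|=\delta}\rho_u(J),\qquad\beta_t=\epsilon+\max_{d=1,2,4,\dots,m/2}\frac{e_t(d)}d.$$
Here $J$ ranges over intervals of labels. We write $\bar q_t$ for the value of $q_t$ on the opposite side.

By (3), the likelihood ratio of the two laws in $e_t$ depends only on $f_{u,w}$. This function does not change while $u$ is silent. Thus $e_0=0$, and
$$e_t=e_{t-1}\quad\text{for the side that is silent in round }t.\tag{6}$$

Call $z$ *balanced* if each label occurs between $n/(2m)$ and $2n/m$ times on each side. Since $n/m\ge n^{1/3}$, this fails with probability at most $n^{-2}$.

### A.2. What the Opposite Side Reveals

The first lemma is a version of the coordinatewise bounds of Barnes et al. (2020) and Acharya et al. (2023).

**Lemma 6** *For all $t$ and $d$, we have $\mathbb E\,H^2(P_{t,z^{u,d}},\widetilde P_{t,z,u,d})\le8\epsilon$.*

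**Proof** The map $z\mapsto z^{u,d}$ is a measure-preserving involution. So it suffices to bound the mean of $\mathrm{KL}(P_{t,z}\|\widetilde P_{t,z^{u,d},u,d})$.

Fix $z$. The second law changes only the signs $X_{vu}$ held by opposite players $v$. Let $L_{vu}$ be the likelihood ratio of the new sign to the old one. By conditional independence, the likelihood ratio of the board is $\prod_va_{vu}$, where $a_{vu}=\mathbb E[L_{vu}\mid\Pi_t]$ has mean $1$. By (5), the divergence is at most
$$\sum_v\mathbb E(1-a_{vu})^2\le8\eta^2\sum_v\mathbb I(X_{vu};\Pi_t).$$
Average over $u$ and apply (4) and (1). ∎

**Lemma 7** *For $1\le\delta\le m$, we have $q_t(\delta)\le Cl^2\delta\beta_t$. The side that is silent in round 1 also satisfies $q_1(\delta)\le2\delta/m+16\epsilon$.*

**Proof** Put $\varphi=\sqrt{\rho_u}$ and $A_d=\sum_a(\varphi(a)-\varphi(a\oplus d))^2$. Bayes' rule, the triangle inequality and Lemma 6 give
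$$\mathbb EA_d=\mathbb E\,H^2(P_{t,z},P_{t,z^{u,d}})\le2e_t(d)+16\epsilon.$$
For $d$ a power of $2$, let $\varphi_d(a)$ be the mean of $\varphi$ on the dyadic block of length $d$ that contains $a$. Cauchy–Schwarz gives $|\varphi_d-\varphi_{2d}|\le\sqrt{A_d/d}$ and $\varphi_m\le m^{-1/2}$. Telescoping from $\varphi_1=\varphi$ and squaring,
$$\max_a\rho_u(a)\le(l+1)\Big(\frac1m+\sum_{d=1,2,4,\dots,m/2}\frac{A_d}d\Big).$$
Take expectations and use $q_t(\delta)\le\delta q_t(1)$ to get the first claim.

For the second, let $J$ be the maximizing interval, which is a function of $(\Pi_1,z_{-u})$. Then $q_1(\delta)=\Pr[z_u\in J]$. If the board is instead drawn from $P_{1,z^{u,d}}$ with $d$ uniform in $\{0,\dots,m-1\}$, this event has probability $\delta/m$. Since $e_1=0$, Lemma 6 bounds the mean squared Hellinger distance between the two laws by $8\epsilon$. Finally, $P(E)\le2Q(E)+2H^2(P,Q)$ for every event $E$. ∎

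### A.3. What a Player Reveals About Itself

The next proof follows the outline of Hadar et al. (2019), who build on Liu et al. (2017). Their bound involves the total information that the board carries about both inputs. We need the contribution of one input to appear as a sum of squared posterior probabilities.

**Lemma 8** *Under $P$, let $\xi_1,\dots,\xi_n$ be independent bits, and given $\xi$, let $X_j\sim\nu_{j,\xi_j}$ be independent signs. Assume that each $\nu_{j,b}$ has mean $0$ or $\eta$, where $\eta\le1/8$. Under $Q$, let $\xi$ have the same law and let $X\sim\prod_j\nu_{j,0}$ be independent of it. Under both, let $\Pi=w$ with conditional probability $f_w(X)g_w(\xi)$. Then, with the right side computed under $P$,*
$$\mathrm{KL}(P_{\xi,\Pi}\|Q_{\xi,\Pi})\le C\eta^2\Big(\sum_j\mathbb E\big[P(\xi_j=1\mid\Pi,\xi_{-j})^2\big]+\mathbb I(X;\Pi\mid\xi)\Big).$$

**Proof** Let $L_j=d\nu_{j,1}/d\nu_{j,0}$ and $U_j=(\Pi,\xi_{<j},X_{>j})$. The full divergence is $\mathrm{KL}(P\|Q)=\sum_j\mathbb E[\xi_j\ln L_j(X_j)]$. Under $Q$, the law of $X$ given $(\xi,\Pi)$ does not depend on $\xi$. Hence
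$$\mathbb E\,\mathrm{KL}(P_{X\mid\xi,\Pi}\|Q_{X\mid\xi,\Pi})\ge\mathbb I(X;\xi\mid\Pi)\ge\sum_j\mathbb I(X_j;\xi_j\mid U_j).$$
By the chain rule, the divergence in the lemma is at most $\sum_jT_j$, where
$$T_j=\mathbb E[\xi_j\ln L_j(X_j)]-\mathbb I(X_j;\xi_j\mid U_j).$$

Fix $j$ and condition on $U_j$. Summing out $X_{<j}$ and $\xi_{>j}$ shows that the law of $(\xi_j,X_j)$ is $\nu_{j,\xi_j}(X_j)$ times a function of $X_j$ times a function of $\xi_j$. So the conditional laws $R_0,R_1$ of $X_j$ given $\xi_j=0,1$ satisfy
$$dR_1/dR_0=aL_j,\qquad a=\mathbb E_{R_1}[1/L_j].$$
If one value of $\xi_j$ has probability zero, we use this relation to define the missing law.

Put $p=P(\xi_j=1\mid U_j)$ and $R=pR_1+(1-p)R_0$. The conditional mutual information equals $p\,\mathrm{KL}(R_1\|R_0)-\mathrm{KL}(R\|R_0)$. Therefore
$$T_j=\mathbb E[-p\ln a]+\mathbb E\,\mathrm{KL}(R\|R_0).$$
The chi-squared bound gives $\mathrm{KL}(R\|R_0)\le p^2\,\mathbb E_{R_0}(aL_j-1)^2\le C\eta^2p^2$. Also $\mathbb E[pa]=\mathbb E[\xi_j/L_j(X_j)]=\mathbb Ep$, so (5) gives
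$$\mathbb E[-p\ln a]\le\mathbb E[p(1-a)^2]\le8\eta^2\,\mathbb E[p\,\mathrm{KL}(R_1\|\nu_{j,1})]\le8\eta^2\,\mathbb I(X_j;U_j\mid\xi_j).$$
By independence, $\mathbb I(X_j;U_j\mid\xi_j)\le\mathbb I(X_j;\Pi\mid\xi,X_{>j})$. The latter terms sum to $\mathbb I(X;\Pi\mid\xi)$.

It remains to bound $\mathbb Ep^2$, which by Jensen's inequality is at most $\mathbb E[P(\xi_j=1\mid\Pi,\xi_{-j},X)^2]$. The odds in this posterior depend on $X$ only through the factor $L_j(X_j)$. So the posterior varies by a factor of at most $2$ as $X$ varies, and it is at most $2P(\xi_j=1\mid\Pi,\xi_{-j})$. ∎

**Lemma 9** *For each power of two $d<m$, we have $e_t(d)\le C(l\,d\,\bar q_t(d)+\epsilon)$.*

**Proof** By symmetry, consider a row $i$. Put $\theta'_j=\mathbf 1\{(z_i\oplus d)+z_j\ge m\}$. We have $\theta'_j\ne\theta_{ij}$ exactly when $z_j$ lies in a certain interval $J_i$ of $d$ labels. The value of $\theta'_j$ splits the labels into an initial and a final segment. Let $J_i^*$ be the one that contains $J_i$.

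Condition on the row labels and on $\theta'$, and let $\xi_j=\mathbf 1\{z_j\in J_i\}$. These bits are independent. Given $\xi$, the input $X_i$ is independent of the column labels and of the other inputs. So (3) puts us in the setting of Lemma 8, where $Q$ describes the protocol with row $i$'s input changed. The likelihood ratio of the board depends on the column labels only through $\xi$, so revealing them leaves the divergence unchanged.

Now apply Jensen's inequality to condition the posteriors in Lemma 8 on all of $z_{-j}$. This gives
$$\mathbb E\,\mathrm{KL}(P_{t,z}\|\widetilde P_{t,z,i,d})\le C\eta^2\Big(\sum_j\mathbb E\frac{\rho_j(J_i)^2}{\rho_j(J_i^*)}+\mathbb I(X_i;\Pi_t\mid z)\Big),\tag{7}$$
where $0/0=0$.

Fix $j$ and let $\rho^*=\max_{|J|=d}\rho_j(J)\ge1/m$. Let $F$ be the distribution function of $\rho_j$. Each of the $m$ possible row labels gives one pair $(J,J^*)$. Among the pairs in which $J^*$ is an initial segment, each label $a$ belongs to at most $d$ intervals $J$, and then $\rho_j(J^*)\ge F(a)$. Summing over those pairs,
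$$\sum\frac{\rho_j(J)^2}{\rho_j(J^*)}\le d\sum_a\rho_j(a)\min\Big(1,\frac{\rho^*}{F(a)}\Big)\le d\int_0^1\min\Big(1,\frac{\rho^*}s\Big)\,\mathrm ds\le d\rho^*(1+\ln m).$$
The same bound holds for final segments.

For balanced $z$, the average over $i$ of the ratio in (7) is therefore at most $Cld\rho^*/m$. In all cases it is at most $1$. Average (7) over $i$, and use $\eta^2n=m$, (4) and (1). Unbalanced labels contribute at most $Cm/n^2\le C\epsilon$. ∎

### A.4. Completing the Proof of Theorem 1

Let $b_t$ be the value of $\beta_t$ for the side that speaks in round $t$. In round 1, Lemmas 7 and 9 and the identity $1/m=\epsilon^2$ give
$$e_1(d)\le\min\big(2,\ Cl(d^2\epsilon^2+d\epsilon)\big)\le Cld\epsilon.$$
Thus $b_1\le Cl\epsilon$.

The side that speaks in round $t$ is silent in round $t+1$. By (6) and Lemma 7, it satisfies $q_{t+1}(\delta)\le Cl^2\delta b_t$. For the new speaker, Lemma 9 then gives
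$$e_{t+1}(d)\le\min(2,\ Cl^3d^2b_t)\le Cd\sqrt{l^3b_t}.$$
So $b_{t+1}\le\sqrt{\Gamma b_t}$ and $b_1\le\Gamma\epsilon$ for some $\Gamma=Cl^3$. By induction, $b_t\le\Gamma m^{-2^{-t}}$.

Put $T=m^{2^{1-r}}\ge\frac12K^{\frac43\cdot2^{-r}}$ and $\delta=\lfloor c'T/l^5\rfloor$ for a small constant $c'$. The side that is silent in round $r$, say the rows, has $q_r(\delta)\le1/2$. For $r\ge2$ this follows from the bound on $b_{r-1}$, and for $r=1$ from the second part of Lemma 7. By decreasing $c$ in the theorem, we may assume $\delta\ge8$.

It follows that any guess $\hat z_u$ computed from $(\Pi_r,z_{-u})$ has $|\hat z_u-z_u|\ge\delta/2$ with probability at least $1/2$, for a uniform row $u$. With probability at least $1/3$, the labels are also balanced. For balanced labels, rows with labels $a$ and $a'$ have squared distance at least
$$\Big(\frac\eta{4\lambda}\Big)^2\frac{n\,|a-a'|}{2m}=\frac{|a-a'|}{32\lambda^2}.$$

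For the sorting error, let $\hat z_u$ be the $\min(\pi(u),n-1)$-th smallest label among the other rows. For balanced labels, this is within $1$ of the $\pi(u)$-th smallest row label. So on the event above, row $u$ contributes at least $c\delta/\lambda^2$ to $\operatorname{err}(\pi)$.

For a matrix $\widehat M$, the column labels determine a candidate row for each label. Let $\hat z_u$ be the label whose candidate is nearest to row $u$ of $\widehat M$. By the triangle inequality, that row again has squared error at least $c\delta/\lambda^2$ on the event above.

Summing over $u$ and dividing by $n^2$ proves both claims. ∎

## Appendix B. Crossed Pairs

This appendix is deterministic. Rows and columns are numbered in their true order, and a column ordering $\sigma$ is fixed.

**Lemma 10** *In any ordering, if $k$ indices that are at most $x$ have positions at least $p>x$, then $(x,p)$ is $k$-crossed. Consequently, at tolerance $k$, all but at most $2k$ indices of an interval $[y_1,y_2]$ have positions in $[y_1^-,y_2^+]$.*

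**Proof** At least $k$ indices below $p$ have positions at least $p$. So at least $k$ indices that are at least $p$ have positions below $p$, which proves the first claim. Hence fewer than $k$ indices that are at most $y_2$ have positions above $y_2^+$. The lower end is symmetric. ∎

For a height $h$, let $g$ be the largest height with $g\le h/(8(l+1))$. Below, $y^\pm$ refers to $\sigma$ at tolerance $k_g$, and $G_x=G_x(g)$. By the definition of the potential,
$$h\sum_x\sqrt{|G_x|}\le Cl\,\Psi(\sigma).\tag{8}$$
For $I=[y_1,y_2]$, put $I^\rightarrow=[y_1,y_2^+]$, $I^\leftarrow=[y_1^-,y_2]$ and $\overline I=[y_1^-,y_2^+]$.

**Lemma 11** *Let $x<x'$ be rows, let $h$ be a height, and put $\Delta_y=M_{x',y}-M_{x,y}$. There is a list of at most $4/h$ intervals, called witnesses, with the following properties.*

1. *Every $y$ with $\Delta_y\ge h$ lies in a witness, and every $y$ lies in at most $4\Delta_y/h$ witnesses.*
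2. *If $I=[y_1,y_2]$ is a witness, then $M_{x,y}\ge M_{x,y_2}+g$ for $y>y_2+|I|$, and $M_{x',y}\le M_{x',y_1}-g$ for $y<y_1-|I|$.*
3. *Each witness satisfies $|I^\rightarrow\setminus G_x|\le2|I|$ and $|I^\leftarrow\setminus G_{x'}|\le2|I|$.*

**Proof** For each multiple $a$ of $h/4$ in $[0,1)$ and each $0\le i\le l+1$, define the interval
$$I_a^i=\{y:\ M_{x,y}\le a+ig,\ \ M_{x',y}\ge a+3h/4-ig\}.$$
These intervals grow with $i$. If $I_a^0$ is nonempty, then some $i\le l$ has $|I_a^{i+1}|\le2|I_a^i|$. Take that $I_a^i$ as the witness for $a$.

If $\Delta_y\ge h$, then $y\in I_a^0$ for the least $a\ge M_{x,y}$. If $y$ lies in the witness for $a$, then $[M_{x,y},M_{x',y}]$ contains the real interval $(a+h/8,a+3h/8)$. These real intervals are disjoint, which proves property 1.

If $y>y_2+|I|$, then $y\notin I_a^{i+1}$. The second condition defining that set holds by monotonicity, so the first fails. Thus $M_{x,y}>a+(i+1)g\ge M_{x,y_2}+g$. If also $y\le y_2^+$, then $y^-\le y_2$, and so $y\in G_x$. The left end is symmetric. This proves properties 2 and 3. ∎

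Call a witness *long* if $|I|\ge4k_g$ and *short* otherwise. The short witnesses of one pair have total length at most $Cl/h^2$.

**Definition 12** *Let $\tau\ge1$. A row ordering $\pi$ is $\tau$-consistent with $\sigma$ if the following holds for every height $h$, every pair that $\pi$ $k_h$-crosses, and every sublist $\mathcal F$ of that pair's long witnesses:*
$$h\sum_{I\in\mathcal F}|I|\le\tau\Big|\bigcup_{I\in\mathcal F}\overline I\Big|^{1/2}.$$

We will use the following implication for $a\ge1$. It follows by considering $G\le W$ and $G>W$ separately.
$$hW\le\tau\sqrt{a(W+G)}\quad\Longrightarrow\quad h^2W\le2a\big(\tau^2+\tau h\sqrt G\big).\tag{9}$$

**Lemma 13** *If $\pi$ is $\tau$-consistent with $\sigma$, then $\Psi(\pi)\le C_1l^2\big(\tau n+\sqrt{\tau n\Psi(\sigma)}\big)$ for an absolute constant $C_1\ge1$.*

**Proof** Fix $h$, and let $x^\pm$ refer to $\pi$ at tolerance $k_h$. We bound
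$$h\sum_y\big|\{x:\ M_{x^+,y}-M_{x,y}\ge h\}\big|^{1/2}.\tag{10}$$
The corresponding sum for $x^-$ is handled in the same way, with the pairs $(x^-,x)$ and the intervals $I^\leftarrow$.

Take the witnesses of all pairs $(x,x^+)$ with $x^+>x$. Put the short ones in one class. Classify the long ones by the power of two $\gamma$ with $\gamma\le|\overline I|/|I^\rightarrow|<2\gamma$.

For a given class, let $V$ be the union of all its witnesses, and let $W_x$ be the total length of those that come from $x$. By property 1 and Cauchy–Schwarz, (10) is at most the sum over classes of
$$\Big(|V|\sum_xh^2W_x\Big)^{1/2}.\tag{11}$$
For the short class, this is at most $Cn\sqrt l$.

*The size of $V$.* We claim that class $\gamma$ has $|V|\le8(l+1)n/\gamma$. This is trivial for $\gamma=1$. For $\gamma\ge2$, fix a power of two $b$ and consider the witnesses with $b\le|I^\rightarrow|<2b$. Each has $y_1-y_1^-\ge\gamma b/2$.

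Cut the columns into blocks of length $\gamma b/2$. Suppose that two such witnesses $[\tilde y_1,\tilde y_2]$ and $[y_1,y_2]$ start in the same block, with $\tilde y_1<y_1$. Then $y_1^-\le\tilde y_1$, so $(\tilde y_1,y_1)$ is $k_g$-crossed. Hence
$$y_1\le\tilde y_1^+\le\tilde y_2^+<\tilde y_1+2b.$$
The witnesses starting in one block therefore cover at most $4b$ columns, and all blocks together account for at most $8n/\gamma$. Summing over $b$ proves the claim.

*The size of $W_x$.* Consider the witnesses of class $\gamma$ that come from $x$. Each $\overline I$ extends $I^\rightarrow$ to the left by less than $(2\gamma-1)|I^\rightarrow|$. Applying this within each maximal interval of $\bigcup I^\rightarrow$, and then using property 3,
$$\Big|\bigcup\overline I\Big|\le2\gamma\Big|\bigcup I^\rightarrow\Big|\le4\gamma(W_x+|G_x|).$$
Consistency, (9) and (8) give $\sum_xh^2W_x\le C\gamma(\tau^2n+l\tau\Psi(\sigma))$.

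The factors of $\gamma$ cancel in (11), leaving at most $Cl(\tau n+\sqrt{\tau n\Psi(\sigma)})$. There are at most $l+2$ classes. ∎

**Lemma 14** *If $\pi$ is $\tau$-consistent with $\sigma$, then $\operatorname{err}(\pi)\le Cl^2(\tau^2n+\tau\Psi(\sigma))$.*

**Proof** We treat the rows with $\pi(x)>x$, since the others are symmetric. Let $N_h$ count the pairs $(x,y)$ with $M_{\pi(x),y}-M_{x,y}\ge2h$. These rows contribute at most $4+16\sum_{h\ge1/n}h^2N_h$ to the error.

Fix $h$ and put $k=k_h$. Let $u(x)$ be the $k$-th largest of $\pi(1),\dots,\pi(x)$, or $0$ if $x<k$. Set
$$x'=\max\big(x,\min(\pi(x),u(x))\big).$$
A pair counted by $N_h$ has $M_{\pi(x),y}-M_{x',y}\ge h$ or $M_{x',y}-M_{x,y}\ge h$.

Each step $[p,p+1]$ lies in $[x',\pi(x)]$ for fewer than $k$ rows $x$. Otherwise the largest such $x$ would have $u(x)\ge p+1$, and hence $x'\ge p+1$. Telescoping down each column gives $\sum_{x,y}(M_{\pi(x),y}-M_{x',y})\le kn$. So the first alternative holds for at most $8n/h^2$ pairs.

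For the second alternative, assume $x'>x$. By Lemma 10, the pair $(x,x')$ is $k$-crossed. Let $W_x$ be the total length of its long witnesses. Property 3 gives $|\bigcup\overline I|\le4W_x+|G_x|+|G_{x'}|$. Consistency and (9) then give
$$h^2W_x\le C\big(\tau^2+\tau h\sqrt{|G_x|}+\tau h\sqrt{|G_{x'}|}\big).$$

Each value of $x'$ arises from at most two such rows. At most one has $\pi(x)=x'$. At most one has $u(x)=x'<\pi(x)$, because $u$ is nondecreasing and increases strictly at any such $x$.

Sum over $x$, apply (8), and add the short witnesses. This gives $h^2N_h\le Cl(\tau^2n+\tau\Psi(\sigma))$. Summing over $h$ completes the proof. ∎

## Appendix C. Interval Sort Analysis

**Lemma 15** *If $\sigma$ is independent of the sample, then either version of Interval Sort returns an ordering that is $36\tau_0$-consistent with $\sigma$, with probability at least $1-n^{-10}$.*

**Proof** Index the columns of $M(A,S)$ by position, as for $Y$. We first claim that, with the stated probability,
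$$|Y(A,S)-M(A,S)|\le\tfrac12\tau_0k\sqrt{|S|}\tag{12}$$
for all $k$, all sets $A$ of $k$ rows and all unions $S$ of at most $k$ dyadic intervals. In the sparse version we claim this only for $|S|\ge\tau_0^2$.

For each $k$ there are at most $(2n^2)^k$ choices of $(A,S)$. In the ordinary version, Hoeffding's inequality bounds each failure probability by $2e^{-\tau_0^2k/2}$. In the sparse version, each centered entry has absolute value and variance at most $1/p$, and the right side of (12) is at most $k|S|/2$. Bernstein's inequality then gives $2e^{-p\tau_0^2k/10}$. A union bound proves the claim for large $C_0$.

Assume (12). The true ordering passes every test, so the returned ordering does too. Let $(x,x')$ be $k$-crossed, with $k=k_h$, by a set $A$ of rows at most $x$ and a set $A'$ of rows at least $x'$. Whenever $S$ is tested on $A$ and $A'$, monotonicity, (2) and (12) give
$$\sum_{y:\,\sigma(y)\in S}\Delta_y\le2\tau_0\sqrt{|S|}.\tag{13}$$

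*The test set.* Let $\mathcal F$ be a sublist of the long witnesses. For $I\in\mathcal F$, let $s$ be the least power of two with $s\ge|\overline I|$. Take the one or two dyadic intervals of length $s$ that meet $\overline I$, and let $S$ be the union of these over $\mathcal F$.

This uses at most $8/h=k$ intervals. Each lies within distance $2|\overline I|$ of its $\overline I$, so $|S|\le5|\bigcup\overline I|$. By Lemma 10, at least half the columns of each $I\in\mathcal F$ have positions in $S$. By property 1, the left side of (13) is at least $\frac h8\sum_{\mathcal F}|I|$. Since $16\sqrt5<36$, it remains only to show that (13) holds for this $S$.

In the sparse version, either $S$ is tested, or $|S|<\tau_0^2$ and (13) follows from $\Delta_y\le1$.

*The required sums are reported.* Consider the ordinary version. Fix $I=[y_1,y_2]\in\mathcal F$ and its length parameter $s$. If $Ds\ge n$, every dyadic interval of length $s$ is reported. So assume $Ds<n$, which implies $s<D$. Since $I$ is long, $s\ge4k_g=32/g$.

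Fewer than $k_g+y_2^+-y_2$ columns with index at most $y_2$ have positions above $y_2$, and equally many move the other way. Put $\mu=M_{x,y_2}$. By property 2, row $x$ is at most $\mu$ at positions up to $y_2$ and at least $\mu+g$ at later positions, with at most $k_g+|\overline I|\le2s$ exceptions on each side.

Every row of $A'$ is placed before every row of $A$, and row $x$ lies between them in the true order. The tests on single row totals therefore show that each row of $A\cup A'$ is within $\ell_1$ distance $2\tau_0\sqrt n\le2D$ of row $x$. By (12), the noise in any one row's segment sum is at most $D/2$.

On a segment, the exceptions, the distance to row $x$ and the noise together affect the mean by at most
$$\frac{4s+2D+D/2}{Ds}\le\frac7s.$$
So in each row of $A\cup A'$, every segment before the one containing position $y_2$ has observed mean at most $\mu+7/s$. Every segment after it has observed mean at least $\mu+25/s$. That segment is therefore steep for all $2k$ rows. The dyadic intervals chosen for $I$ lie in it or in its neighbors, so they are reported. Hence $S$ is tested. ∎

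**Proof of Theorem 2** We first count bits. At length $s$, list the steep segments other than the first and last, and keep every second one. For each kept segment, record the observed mean of the segment just after it. The first recorded mean is at least $1/s$, and each later one exceeds its predecessor by at least $1/s$. All lie in $[0,1]$, so there are at most $2s+2$ steep segments.

A player therefore reports at most
$$\sum_s\min(n/s,\ 12Ds)=O(\sqrt{nD})=O(n^{3/4}l^{1/4})$$
intervals, at $O(l)$ bits each. All rounds together use $O(n^{7/4}l^{5/4}\log l)\le B/2$ bits, and the sparse matrices use at most $B/2$ more. Their expected size is at most $B/4$, so the protocol aborts with probability at most $n^{-10}$. Each player uses at most $2N+1\le l$ observations per entry.

Assume that the protocol does not abort and that every call satisfies the conclusion of Lemma 15. The remaining event adds $O(n^{-9})$ to the expected sorting error. By Lemma 13, a $\tau$-consistent call satisfies the following whenever $\Gamma\ge4C_1^2l^4\tau$ and $\phi\ge1$:
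$$\Psi(\text{input})\le\Gamma n\phi\quad\Longrightarrow\quad\Psi(\text{output})\le\Gamma n\sqrt\phi.\tag{14}$$

The sparse calls have $\tau=O(l\sqrt K)$ and start with $\phi\le\sqrt n$. After $N-1$ of them, $\phi\le2$. Applying (14) and Lemma 14 to the last one gives
$$\Psi(\omega_0)\le Cl^5n\sqrt K,\qquad\operatorname{err}(\omega_0)\le Cl^8nK.$$

The ordinary calls have $\tau=O(\sqrt l)$. Using (14) with $\Gamma=Cl^5$, and then Lemma 14, we obtain for every $t\ge0$
$$\Psi(\omega_t)\le Cl^5nK^{2^{-t-1}},\qquad\operatorname{err}(\omega_t)\le Cl^8nK^{2^{-t}}.$$
Taking $t=r-1$ and $t=r$ proves the first claim.

If the column order is known, run Interval Sort once with that order as input. Its potential is zero, so Lemma 14 gives $\operatorname{err}(\pi)\le Cl^3n$. ∎
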